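\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Sph{{\mathbb S}}
\def\la{\lambda}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Q}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof of the Formulae for the Height Distribution and Expected Number
of Local Maxima of Isotropic Gaussian Fields in Dimensions at Most Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Cheng and Schwartzman's formulae for the height density and
expected number of local maxima of smooth, nondegenerate isotropic Gaussian fields on
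$\R^N$ and $\Sph^N$, $N=1,2,3$. The three-dimensional case follows from a factorization
of the Hessian determinant at its middle eigenvalue.
\end{abstract}

{\bf Keywords:} Local maxima; height density; isotropic Gaussian field; traceless GOE;
middle eigenvalue; sphere.

\section{Introduction}
The Kac--Rice formula reduces the study of local maxima of a smooth Gaussian field to the
mean of a random determinant over the cone of definite matrices; see Adler and Taylor (2007)
and Cheng and Schwartzman (2015a). For isotropic fields on $\R^N$ and $\Sph^N$ with
$N\le3$, Cheng and Schwartzman (2015b) found this mean in closed form. Following Fyodorov
(2004), they passed to the Gaussian orthogonal ensemble (GOE) of size $N+1$, which restricts
the covariance and leads, for $N=3$, to a fourfold integral over ordered eigenvalues. Cheng
and Schwartzman (2018) removed the restriction by working with an $N$-fold eigenvalue
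integral, which Zhao, Cheng and Schwartzman (2023) evaluate for $N=2,3$ by direct
integration by parts. Pfaffian methods apply to every dimension and index [cf.\ Aza\"is and
Delmas (2019) and Kuriki, Matsubara and Iso (2026)], but for $N=3$ they leave a further
Gaussian integral to be computed. The same is true of the classical method of Bardeen et
al.\ (1986), who separate the trace of the Hessian from its traceless part.

We also separate the trace, and then use the following observation. In a traceless
$3\times3$ GOE matrix, the middle eigenvalue and the product $T$ of the two eigenvalue gaps
are independent, with a Gaussian and a Gamma law. As a result, the Kac--Rice determinant
equals $U(UV-T)$, where $(U,V)$ is a Gaussian pair independent of $T$. Averaging over $T$
leaves one exact derivative and one cubic moment of $(U,V)$ on a quadrant. This proves
Propositions 3.3 and 4.3 of Cheng and Schwartzman (2015b), which are Propositions
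\ref{Prop:E} and \ref{Prop:S} below, under the smoothness and nondegeneracy conditions
(C1) and (C2) alone. The only input from random matrix theory is the $3\times3$ GOE
eigenvalue density, without its normalizing constant.

Several ingredients are known. The Gaussian law of the middle eigenvalue is noted by
Aza\"is and Delmas (2019) for the GOE and by Cheng, Yu and Cao (2026) in the traceless case.
Integration by parts is the standard route to truncated Gaussian moments [cf.\ Kan and
Robotti (2017)]. Our arguments for $N=1,2$ are the usual ones, included for completeness;
see Cram\'er and Leadbetter (1967), Bond and Efstathiou (1987) and Cheng (2023). What
appears to be new is the factorization in Lemma \ref{Lem:factor} and its use in Lemma
\ref{Lem:3}.

\section{Preliminary Computation for the Traceless GOE}
Write $\phi_w$ for the $\mathcal N(0,w)$ density, $\phi=\phi_1$, and $\Phi$ for the standard
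normal distribution function. Let $\Phi_\Sigma$ be the distribution function of a centered
Gaussian pair with covariance matrix $\Sigma$. Let $G$ be an $N\times N$ GOE matrix, that is,
a centered symmetric Gaussian matrix with
$\E\{G_{ij}G_{kl}\}=\frac12(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$. Its ordered
eigenvalues have density proportional to
\begin{equation}\label{Eq:GOE}
e^{-\sum_i\la_i^2/2}\prod_{i<j}(\la_j-\la_i),\qquad \la_1<\dots<\la_N;
\end{equation}
see Mehta (2004, Theorem 3.3.1). Put $D=G-N^{-1}(\tr G)I$. Given $b\in\R$ and $c>-1/N$, let
$w=c+1/N$, take $Y\sim\mathcal N(b,w)$ independent of $D$, and set $H=YI-D$. Then $H$ is the
symmetric Gaussian matrix with
\begin{equation}\label{Eq:H}
\E\{H\}=bI,\qquad
{\rm Cov}(H_{ij},H_{kl})=\tfrac12(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})
+c\,\delta_{ij}\delta_{kl}.
\end{equation}
With $H\succ0$ meaning that $H$ is positive definite, the quantity to be computed is
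\[
g_N(b,c)=\E\{\det H\;\one_{\{H\succ0\}}\}.
\]

If $q$ is $a$ times the $\mathcal N(m,\sigma^2)$ density and $I_k=\int_0^\infty t^kq(t)\,dt$,
then $(t-m)q=-\sigma^2q'$ gives
\begin{equation}\label{Eq:half}
I_0=a\,\Phi(m/\sigma),\qquad I_1=mI_0+\sigma^2q(0),\qquad
I_2=(m^2+\sigma^2)I_0+m\sigma^2q(0).
\end{equation}

\begin{lemma}\label{Lem:12}
Let $N=1$ or $2$, $b\in\R$ and $w=c+1/N>0$. Then, respectively,
\begin{align*}
g_1(b,c)&=b\,\Phi\Big(\frac b{\sqrt w}\Big)+w\phi_w(b),\\
g_2(b,c)&=(b^2+w-1)\Phi\Big(\frac b{\sqrt w}\Big)+bw\phi_w(b)
+\frac{e^{-b^2/(1+2w)}}{\sqrt{1+2w}}\,\Phi\bigg(\frac b{\sqrt{w(1+2w)}}\bigg).
\end{align*}
\end{lemma}
\begin{proof}
For $N=1$ we have $H=Y$, and \eqref{Eq:half} applies. For $N=2$, the entries $D_{11}$ and
$D_{12}$ are independent $\mathcal N(0,1/2)$, so $T=D_{11}^2+D_{12}^2$ is standard
exponential. The eigenvalues of $H$ are $Y\pm\sqrt T$, whence
\[
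g_2=\E\{(Y^2-T)_+\one_{\{Y>0\}}\}=\E\{(Y^2-1+e^{-Y^2})\one_{\{Y>0\}}\}.
\]
Now use \eqref{Eq:half}, noting that $e^{-y^2}\phi_w(y-b)$ is
$(1+2w)^{-1/2}e^{-b^2/(1+2w)}$ times the $\mathcal N(\frac b{1+2w},\frac w{1+2w})$ density.
\end{proof}

\begin{lemma}\label{Lem:factor}
Let $N=3$. Let $S$ be the middle eigenvalue of $D$ and $T$ the product of the two gaps
between consecutive eigenvalues of $D$. Then $S$ and $T$ are independent,
$S\sim\mathcal N(0,1/6)$, and $T$ has density $te^{-t}$ on $(0,\infty)$. Moreover, with
$U=Y-S$ and $V=Y+2S$,
\begin{equation}\label{Eq:factor}
\det H\;\one_{\{H\succ0\}}=U\,(UV-T)_+\,\one_{\{U>0,\,V>0\}}.
\end{equation}
\end{lemma}
\begin{proof}
In \eqref{Eq:GOE}, use as linear coordinates the average $\bar\la$ and the gaps
$d_1=\la_2-\la_1$, $d_2=\la_3-\la_2$. The eigenvalues of $D$ are $s-d_1$, $s$, $s+d_2$, where
$s=(d_1-d_2)/3$. With $t=d_1d_2$,
\[
\tfrac12\sum_i\la_i^2=\tfrac32\bar\la^2+3s^2+t,\qquad
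\prod_{i<j}(\la_j-\la_i)=t\,(d_1+d_2).
\]
The map $(d_1,d_2)\mapsto(s,t)$ is a bijection of $(0,\infty)^2$ onto $\R\times(0,\infty)$
with Jacobian $(d_1+d_2)/3$. Hence $(S,T)$ has density proportional to
$e^{-3s^2}\,te^{-t}$.

The eigenvalues of $H$ are $U+d_1\ge U\ge U-d_2$, and
$(U+d_1)(U-d_2)=U(U+3S)-T=UV-T$. So $\det H=U(UV-T)$, and $H\succ0$ exactly when $U>0$ and
$UV>T$. These two inequalities force $V>0$.
\end{proof}

For $N=3$, the pair $(U,V)$ is therefore Gaussian and independent of $T$, with mean $(b,b)$ and
\[
{\rm Var}(U)=\alpha:=c+\tfrac12,\qquad {\rm Var}(V)=\beta:=c+1,\qquad {\rm Cov}(U,V)=c.
\]
Its covariance matrix has determinant $\Delta:=\alpha\beta-c^2=(3c+1)/2>0$.

\begin{lemma}\label{Lem:3}
Let $N=3$, $b\in\R$ and $c>-1/3$. Then
\begin{equation}\label{Eq:g3}
\begin{split}
g_3(b,c)&=\Big[\Big(\beta+\frac2{\beta^2}\Big)b^2+\alpha\beta+c^2-2c+\frac{2\Delta}\beta\Big]B_0
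+\alpha(b^2+2c-2)A_0\\
&\quad+\Big(1+\frac2{\beta^2}\Big)\frac{b\sqrt\Delta}{2\pi}\,e^{-\frac{3b^2}{4\Delta}}
+\Big[b^3+\Big(3c-\frac32\Big)b\Big]\Psi,
\end{split}
\end{equation}
where
\[
A_0=\phi_\alpha(b)\,\Phi\Big(\frac b{2\sqrt{\alpha\Delta}}\Big),\qquad
B_0=\phi_\beta(b)\,\Phi\Big(\frac b{\sqrt{\beta\Delta}}\Big),\qquad
\Psi=\P(U>0,\,V>0).
\]
\end{lemma}
\begin{proof}
Let $p$ be the density of $(U,V)$, and write
\[
\Q{R}=\int_0^\infty\!\!\int_0^\infty R\,p\,du\,dv,\qquad
A_k=\int_0^\infty v^kp(0,v)\,dv,\qquad B_k=\int_0^\infty u^kp(u,0)\,du.
\]
Since $\E\{(r-T)_+\}=r-2+(r+2)e^{-r}$ for $r>0$, Lemma \ref{Lem:factor} gives
\begin{equation}\label{Eq:split}
g_3=\Q{u^2v}-2\Q{u}+\Q{u(uv+2)e^{-uv}}.
\end{equation}
All three terms are evaluated from the Gaussian identities
\begin{equation}\label{Eq:Stein}
(u-b)p=-(\alpha\partial_u+c\,\partial_v)p,\qquad (v-b)p=-(c\,\partial_u+\beta\partial_v)p.
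\end{equation}

The last integrand in \eqref{Eq:split} is an exact derivative. Indeed, for
$L=\partial_u-2\partial_v$, subtracting the identities \eqref{Eq:Stein} gives $Lp=2(v-u)p$,
while $L(uv)=v-2u$. Thus $L(e^{-uv}p)=ve^{-uv}p$ and
\[
L(u^2e^{-uv}p)=u(uv+2)e^{-uv}p.
\]
On integrating over the quadrant, only the side $v=0$ contributes, and the last term of
\eqref{Eq:split} equals $2B_2$.

Next, multiply the first identity in \eqref{Eq:Stein} by $1$, $v$ and $uv$, multiply the
second by $1$, and integrate by parts over the quadrant:
\begin{align*}
\Q{u}&=b\Psi+\alpha A_0+cB_0, & \Q{uv}&=b\Q{v}+c\Psi+\alpha A_1,\\
\Q{v}&=b\Psi+cA_0+\beta B_0, & \Q{u^2v}&=b\Q{uv}+\alpha\Q{v}+c\Q{u}.
\end{align*}
Hence \eqref{Eq:split} becomes
\begin{equation}\label{Eq:last}
g_3=(b^2+\alpha)(b\Psi+cA_0+\beta B_0)+(c-2)(b\Psi+\alpha A_0+cB_0)+bc\Psi+\alpha bA_1+2B_2.
\end{equation}

Finally, $p(0,\cdot)$ is $\phi_\alpha(b)$ times the
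$\mathcal N(\frac b{2\alpha},\frac\Delta\alpha)$ density, and $p(\cdot,0)$ is
$\phi_\beta(b)$ times the $\mathcal N(\frac b\beta,\frac\Delta\beta)$ density. So
\eqref{Eq:half} gives the stated $A_0$ and $B_0$, together with
\[
\alpha A_1=\frac b2A_0+\Delta\,p(0,0),\qquad
B_2=\Big(\frac{b^2}{\beta^2}+\frac\Delta\beta\Big)B_0+\frac{b\Delta}{\beta^2}\,p(0,0),\qquad
p(0,0)=\frac{e^{-3b^2/(4\Delta)}}{2\pi\sqrt\Delta}.
\]
Inserting these in \eqref{Eq:last} yields \eqref{Eq:g3}.
\end{proof}

The computation is complete. The next lemma only rewrites \eqref{Eq:g3} in the form used by
Cheng and Schwartzman (2015b).

\begin{lemma}\label{Lem:K}
For $z\in\R$ and $\nu>-2/3$, let $K(z,\nu)=\sqrt{\pi/2}\;g_3(z/\sqrt2,\nu/2)$. Then
\begin{equation}\label{Eq:K}
\begin{split}
K(z,\nu)&=\bigg[\frac{\nu^3+6\nu^2+12\nu+24}{4(\nu+2)^2}z^2
+\frac{2\nu^3+3\nu^2+6\nu}{4(\nu+2)}+\frac32\bigg]\\
&\qquad\times\frac{e^{-\frac{z^2}{2(\nu+2)}}}{\sqrt{2(\nu+2)}}\,
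\Phi\bigg(\frac{2z}{\sqrt{(\nu+2)(3\nu+2)}}\bigg)\\
&\quad+\bigg[\frac{\nu+1}4z^2+\frac{\nu(\nu-1)}2-1\bigg]
\frac{e^{-\frac{z^2}{2(\nu+1)}}}{\sqrt{2(\nu+1)}}\,
\Phi\bigg(\frac{z}{\sqrt{(\nu+1)(3\nu+2)}}\bigg)\\
&\quad+\bigg[\nu+6+\frac{3\nu^3+12\nu^2+28\nu}{2(\nu+2)}\bigg]
\frac{z\,e^{-\frac{3z^2}{2(3\nu+2)}}}{4\sqrt\pi\,(\nu+2)\sqrt{3\nu+2}}\\
&\quad+\frac{\sqrt\pi}4\,z\,\big[z^2+3(\nu-1)\big]
\Big[\Phi_{\Sigma_1}\big(0,z/\sqrt2\big)+\Phi_{\Sigma_2}\big(0,z/\sqrt2\big)\Big],
\end{split}
\end{equation}
where
\[
\Sigma_1=\begin{pmatrix}\frac32&-1\\-1&\frac{\nu+2}2\end{pmatrix},\qquad
\Sigma_2=\begin{pmatrix}\frac32&-\frac12\\-\frac12&\frac{\nu+1}2\end{pmatrix}.
\]
\end{lemma}
\begin{proof}
Since $V-U=3S$, splitting according to the sign of $S$ gives
\[
\Psi=\P(3S\le0,\ b-V<b)+\P(-3S<0,\ b-U<b)=\Phi_{\Sigma_1}(0,b)+\Phi_{\Sigma_2}(0,b).
\]
Put $b=z/\sqrt2$, $c=\nu/2$, $\alpha=(\nu+1)/2$, $\beta=(\nu+2)/2$ and $\Delta=(3\nu+2)/4$.
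The four terms of \eqref{Eq:g3}, multiplied by $\sqrt{\pi/2}$, become those of \eqref{Eq:K}
in the same order. For the first and third terms, use
\begin{gather*}
\beta+\frac2{\beta^2}=\frac{(\nu+2)^3+16}{2(\nu+2)^2},\\
\alpha\beta+c^2-2c+\frac{2\Delta}{\beta}=\frac{2\nu^2-\nu+2}4+\frac{3\nu+2}{\nu+2}
=\frac{2\nu^3+3\nu^2+6\nu}{4(\nu+2)}+\frac32,\\
(3\nu+2)\big[(\nu+2)^2+8\big]=2(\nu+2)(\nu+6)+3\nu^3+12\nu^2+28\nu.\qedhere
\end{gather*}
\end{proof}

The normalizing constants needed below are the values at $b=0$. For $\eta\ge0$, Lemmas
\ref{Lem:12} and \ref{Lem:K} give
\begin{equation}\label{Eq:zero}
\begin{gathered}
g_1\Big(0,\frac{1+\eta}2\Big)=\frac{\sqrt{3+\eta}}{2\sqrt\pi},\qquad
g_2\Big(0,\frac{1+\eta}2\Big)=\frac\eta4+\frac1{2\sqrt{3+\eta}},\\
K(0,1+\eta)=\frac1{2\sqrt{2(3+\eta)}}
\bigg[\frac32+\frac{(1+\eta)(2\eta^2+7\eta+11)}{4(3+\eta)}\bigg]
+\frac{(\eta-1)(\eta+2)}{4\sqrt{2(2+\eta)}}.
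\end{gathered}
\end{equation}

\section{Isotropic Gaussian Fields on Euclidean Space}
Let $f$ be a centered, unit-variance Gaussian field on $\R^N$ with covariance
$\rho(\|t-s\|^2)$. Denote its first and second partial derivatives by $f_i$ and $f_{ij}$, and put
\[
\rho'=\rho'(0),\qquad \rho''=\rho''(0),\qquad \kappa=-\rho'/\sqrt{\rho''}.
\]
We work under two conditions of Cheng and Schwartzman (2015a).
\begin{itemize}
\item[(C1)] $f$ is almost surely $C^2$, and each $f_{ij}$ is locally H\"older continuous in
mean square.
\item[(C2)] For $t\ne s$, the Gaussian vector
$(f(t),\nabla f(t),f_{ij}(t),f(s),\nabla f(s),f_{ij}(s),\ i\le j)$ is nondegenerate.
\end{itemize}
Let $M_u(f)$ count the points of $(0,1)^N$ at which $f\ge u$, $\nabla f=0$ and
$-\nabla^2f\succ0$, and let $M(f)=M_{-\infty}(f)$. The height distribution is
\[
F(u)=\lim_{\varepsilon\to0}\P\{f(0)>u\mid f\text{ has a local maximum in }
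(-\varepsilon,\varepsilon)^N\},
\]
and $h=-F'$ is its density. We quote two general facts, valid under (C1) and (C2) both here
and on the sphere:
\begin{equation}\label{Eq:KR}
\E\{M_u(f)\}=p_{\nabla f}(0)\,
\E\big\{|\det\nabla^2f|\,\one_{\{f\ge u,\ -\nabla^2f\succ0\}}\,\big|\,\nabla f=0\big\},
\qquad F(u)=\frac{\E\{M_u(f)\}}{\E\{M(f)\}}.
\end{equation}
Here the field and its derivatives are taken at any fixed point, and $p_{\nabla f}$ is the
density of the gradient. The first is the Kac--Rice formula on a set of unit volume [Adler
and Taylor (2007, Chapters 11 and 12)]. The second is the Palm identity of Cheng and
Schwartzman (2015a, Theorems 2.1 and 3.1).

The following reduction is known [cf.\ Cheng and Schwartzman (2018)]. We prove it in a form
that also covers the sphere.

\begin{theorem}\label{Thm:E}
Let $f$ be a centered, unit-variance, isotropic Gaussian field on $\R^N$ satisfying
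{\rm(C1)} and {\rm(C2)}. Then $\kappa^2<(N+2)/N$, and
\[
\E\{M(f)\}=\Big(-\frac{2\rho''}{\pi\rho'}\Big)^{N/2}g_N\Big(0,\frac12\Big),\qquad
h(x)=\frac{\phi(x)\,g_N\big(\frac{\kappa x}{\sqrt2},\frac{1-\kappa^2}2\big)}
{g_N\big(0,\frac12\big)}.
\]
\end{theorem}
\begin{proof}
Differentiating the covariance shows that, at a fixed point, $\nabla f$ is independent of
$(f,\nabla^2f)$ and
\begin{equation}\label{Eq:cov}
\E\{f_if_j\}=-\E\{ff_{ij}\}=\sigma_1^2\delta_{ij},\qquad
\E\{f_{ij}f_{kl}\}=\sigma_2^2\big[\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}
+(1+\eta)\delta_{ij}\delta_{kl}\big],
\end{equation}
with $\sigma_1^2=-2\rho'$, $\sigma_2^2=4\rho''$ and $\eta=0$. Both $\sigma_1^2$ and
$\sigma_2^2$ are positive by (C2). Put $\gamma=\sigma_1^2/\sigma_2$, which here equals $\kappa$.

The matrix $H=-\nabla^2f/(\sqrt2\,\sigma_2)$ satisfies \eqref{Eq:H} with
$(b,c)=(0,\frac{1+\eta}2)$, and $\E\{fH\}=\gamma I/\sqrt2$. By Gaussian regression, given
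$f=x$ it satisfies \eqref{Eq:H} with
$(b,c)=(\frac{\gamma x}{\sqrt2},\frac{1+\eta-\gamma^2}2)$. For this $c$, the number $c+1/N$
is the conditional variance of $N^{-1}\tr H$, which is positive by (C2). Hence
$\gamma^2-\eta<(N+2)/N$. Since $p_{\nabla f}(0)=(2\pi\sigma_1^2)^{-N/2}$, \eqref{Eq:KR} gives
\begin{equation}\label{Eq:general}
\E\{M(f)\}=\Big(\frac{\sigma_2^2}{\pi\sigma_1^2}\Big)^{N/2}g_N\Big(0,\frac{1+\eta}2\Big),
\qquad
h(x)=\frac{\phi(x)\,g_N\big(\frac{\gamma x}{\sqrt2},\frac{1+\eta-\gamma^2}2\big)}
{g_N\big(0,\frac{1+\eta}2\big)}.\qedhere
\end{equation}
\end{proof}

\begin{proposition}\label{Prop:E}
Let $f$ be as in Theorem \ref{Thm:E}. For $N=1$,
\[
\E\{M(f)\}=\frac{\sqrt6}{2\pi}\sqrt{-\frac{\rho''}{\rho'}},\qquad
h(x)=\frac{\sqrt{3-\kappa^2}}{\sqrt{6\pi}}e^{-\frac{3x^2}{2(3-\kappa^2)}}
+\frac{2\sqrt\pi\,\kappa x}{\sqrt6}\phi(x)\Phi\Big(\frac{\kappa x}{\sqrt{3-\kappa^2}}\Big).
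\]
For $N=2$, $\E\{M(f)\}=-\rho''/(\sqrt3\,\pi\rho')$ and
\begin{align*}
h(x)&=\sqrt3\,\kappa^2(x^2-1)\phi(x)\Phi\Big(\frac{\kappa x}{\sqrt{2-\kappa^2}}\Big)
+\frac{\kappa x\sqrt{3(2-\kappa^2)}}{2\pi}e^{-\frac{x^2}{2-\kappa^2}}\\
&\quad+\frac{\sqrt6}{\sqrt{\pi(3-\kappa^2)}}e^{-\frac{3x^2}{2(3-\kappa^2)}}
\Phi\bigg(\frac{\kappa x}{\sqrt{(3-\kappa^2)(2-\kappa^2)}}\bigg).
\end{align*}
For $N=3$, with $K$ given by \eqref{Eq:K},
\[
\E\{M(f)\}=\frac{29\sqrt6-36}{36\pi^2}\Big(-\frac{\rho''}{\rho'}\Big)^{3/2},\qquad
h(x)=\frac{144\,\phi(x)}{29\sqrt6-36}\,K(\kappa x,\,1-\kappa^2).
\]
\end{proposition}
\begin{proof}
By \eqref{Eq:zero} with $\eta=0$,
\[
g_1(0,\tfrac12)=\frac{\sqrt3}{2\sqrt\pi},\qquad g_2(0,\tfrac12)=\frac1{2\sqrt3},\qquad
\sqrt{\pi/2}\;g_3(0,\tfrac12)=K(0,1)=\frac{29\sqrt6-36}{144}.
\]
Substitute these in Theorem \ref{Thm:E}. The numerator of $h$ is given by Lemma \ref{Lem:12}
with $2w=3-\kappa^2$ when $N=1$ and $2w=2-\kappa^2$ when $N=2$, and by Lemma \ref{Lem:K}
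when $N=3$.
\end{proof}

\begin{remark}
Cheng and Schwartzman (2015b) assume in addition that $\kappa\le1$, which is the case $c\ge0$.
Section 2 needs only $c>-1/N$, so the formulae hold on the whole nondegenerate range, as they
anticipated. The boundary case $\kappa^2=(N+2)/N$ violates (C2) and is not treated here.
When $\kappa=1$ we have $c=0$, so $U$ and $V$ are independent and
$\Psi=\Phi(\sqrt2\,b)\Phi(b)$. Then \eqref{Eq:g3} reduces to the expression obtained from
Pfaffians by Kuriki, Matsubara and Iso (2026, Section 3.3).
\end{remark}

\section{Isotropic Gaussian Fields on the Sphere}
Now let $f$ be a centered, unit-variance Gaussian field on the unit sphere $\Sph^N$ with
covariance $C(t\cdot s)$, and put
\[
C'=C'(1),\qquad C''=C''(1),\qquad \kappa_1=C'/C'',\qquad \kappa_2=C'^2/C''.
\]
Conditions (C1) and (C2) now refer to the geodesic distance and to covariant derivatives in
an orthonormal frame. The counts $M_u(f)$ and $M(f)$ are taken over a geodesic ball of unit
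volume, and $F$ and $h$ are defined through shrinking geodesic balls.

\begin{theorem}\label{Thm:S}
Let $f$ be a centered, unit-variance, isotropic Gaussian field on $\Sph^N$ satisfying
{\rm(C1)} and {\rm(C2)}. Then $\kappa_2-\kappa_1<(N+2)/N$, and
\[
\E\{M(f)\}=(\pi\kappa_1)^{-N/2}g_N\Big(0,\frac{1+\kappa_1}2\Big),\qquad
h(x)=\frac{\phi(x)\,g_N\big(\frac{\sqrt{\kappa_2}\,x}{\sqrt2},\frac{1+\kappa_1-\kappa_2}2\big)}
{g_N\big(0,\frac{1+\kappa_1}2\big)}.
\]
\end{theorem}
\begin{proof}
In the chart $t\mapsto(t,\sqrt{1-\|t\|^2})$, partial derivatives of order at most two at the
origin are the covariant ones. The inner product of the points with coordinates $t$ and $s$ is
$1-\frac12\|t-s\|^2-\frac18(\|t\|^2-\|s\|^2)^2$, up to terms of order six. Differentiating
the covariance shows again that $\nabla f$ is independent of $(f,\nabla^2f)$, and gives
\eqref{Eq:cov} with $\sigma_1^2=C'$, $\sigma_2^2=C''$ and $\eta=\kappa_1$.

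Condition (C2) makes $C'={\rm Var}(f_1)$ positive, and also $C''={\rm Var}(f_{12})$ when
$N\ge2$. When $N=1$, write $C(\cos\theta)=\sum_na_n\cos n\theta$ with $a_n\ge0$. Then
$3C''=\sum_na_nn^2(n^2-1)>0$, because (C2) excludes trigonometric polynomials of degree at
most one. The proof of \eqref{Eq:general} now applies, with $\gamma=\sqrt{\kappa_2}$.
\end{proof}

\begin{proposition}\label{Prop:S}
Let $f$ be as in Theorem \ref{Thm:S}, and write $r=\kappa_1-\kappa_2$. For $N=1$,
$\E\{M(f)\}=\sqrt{3+\kappa_1}/(2\pi\sqrt{\kappa_1})$ and
\[
h(x)=\frac1{\sqrt{3+\kappa_1}}\bigg[\frac{\sqrt{3+r}}{\sqrt{2\pi}}
e^{-\frac{(3+\kappa_1)x^2}{2(3+r)}}
+\sqrt{2\pi\kappa_2}\,x\phi(x)\Phi\Big(\frac{\sqrt{\kappa_2}\,x}{\sqrt{3+r}}\Big)\bigg].
\]
For $N=2$,
\[
\E\{M(f)\}=\frac1{4\pi}+\frac1{2\pi\kappa_1\sqrt{3+\kappa_1}}
\]
and
\begin{align*}
h(x)&=\frac{2\sqrt{3+\kappa_1}}{2+\kappa_1\sqrt{3+\kappa_1}}\bigg\{
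\big[\kappa_1+\kappa_2(x^2-1)\big]\phi(x)\Phi\Big(\frac{\sqrt{\kappa_2}\,x}{\sqrt{2+r}}\Big)
+\frac{\sqrt{\kappa_2(2+r)}}{2\pi}\,x\,e^{-\frac{(2+\kappa_1)x^2}{2(2+r)}}\\
&\qquad+\frac{\sqrt2}{\sqrt{\pi(3+r)}}e^{-\frac{(3+\kappa_1)x^2}{2(3+r)}}
\Phi\bigg(\frac{\sqrt{\kappa_2}\,x}{\sqrt{(2+r)(3+r)}}\bigg)\bigg\}.
\end{align*}
For $N=3$,
\[
\E\{M(f)\}=\frac1{\pi^2\kappa_1^{3/2}}\bigg\{\frac1{2\sqrt{3+\kappa_1}}
\bigg[\frac32+\frac{(1+\kappa_1)(2\kappa_1^2+7\kappa_1+11)}{4(3+\kappa_1)}\bigg]
+\frac{(\kappa_1-1)(\kappa_1+2)}{4\sqrt{2+\kappa_1}}\bigg\}
\]
and, with $K$ given by \eqref{Eq:K} and $K(0,1+\kappa_1)$ by \eqref{Eq:zero},
\[
h(x)=\frac{\phi(x)\,K(\sqrt{\kappa_2}\,x,\ 1+\kappa_1-\kappa_2)}{K(0,\,1+\kappa_1)}.
\]
\end{proposition}
\begin{proof}
Substitute \eqref{Eq:zero} with $\eta=\kappa_1$ in Theorem \ref{Thm:S}. The numerator of $h$
is given by Lemma \ref{Lem:12} with $2w=3+r$ when $N=1$ and $2w=2+r$ when $N=2$, and by Lemma
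\ref{Lem:K} when $N=3$.
\end{proof}

\begin{remark}
As in the Euclidean case, the additional assumption $\kappa_2-\kappa_1\le1$ of Cheng and
Schwartzman (2015b) is not needed. In both settings, the expected number of local maxima
above $u$ is $\E\{M(f)\}\int_u^\infty h(x)\,dx$.
\end{remark}

\end{document}
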